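# An Individual Guarantee for Learning to Play Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated finite games with any number of players, who know their own payoffs and observe past actions. Sadzik showed that learning to play Nash equilibrium can require enormous ex-ante coordination on learning strategies. We show that this coordination can be replaced by a guarantee that each player secures alone. Call a strategy *lazy* if its expected number of future changes of mixed action is bounded, uniformly over histories, whenever some computable strategy with sufficiently low regret achieves this against the same opponents. Uncoupled lazy strategies with average regret at most ε exist. In every finite game, any profile of such strategies almost surely reaches an ε-Nash equilibrium and stays there. The players need not agree on a rule, a code, a tolerance or a time scale. A second version of the guarantee brings play arbitrarily close to exact equilibrium in all but a vanishing fraction of periods. Under a third version, with a common ε, the waiting time is polynomial in the size of the game and in 1/ε, up to a factor that depends on neither. The strategies we construct use unbounded memory.

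## 1 Introduction

Suppose that several agents play a game repeatedly, and that each has chosen her learning strategy without consulting the others. For correlated equilibrium this causes no difficulty. Every agent can secure vanishing internal regret whatever the others do, and if all of them secure it, by any methods, the frequencies of play approach the set of correlated equilibria (Foster and Vohra [8], Hart and Mas-Colell [15]).

The known routes to Nash equilibrium in general games are different. They ask the players to run matching procedures [9], [10], [11], [16], to share a forecasting rule [7], [18], or to hold beliefs that contain a grain of truth [19]. Sadzik [23] measured the agreement hidden in such results. He found more than exponentially many learning strategies, in the approximation level, that each converge with a suitable partner, although no partner converges with two of them. For a class of noisy hypothesis testers he showed that the players must also coordinate on their tests. Learning therefore seems to replace coordination on an equilibrium by coordination on a way of finding one.

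We ask whether Nash equilibrium has a counterpart of the no-regret property. We want a performance guarantee that refers only to a player's own payoffs and behavior, that she can secure against arbitrary opponents, and that implies Nash convergence when everybody has it. Our main result is that there is one: have low regret, and stop adjusting whenever this can be done.

More precisely, a player *switches* when she changes her mixed action. She *settles* if her expected number of future switches is bounded over all histories. A player with low regret cannot settle against all opponents. She is *lazy* if she settles against all those opponents against whom some computable strategy with sufficiently low regret settles. We prove the following for every finite game, including degenerate ones.

1. Uncoupled lazy strategies with low regret exist (Theorem 1), and every profile of such strategies converges almost surely, period by period, to an approximate Nash equilibrium (Theorem 2).
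2. The uniformity over histories in the benchmark is needed. Without it no strategy with low regret has the guarantee (Theorem 3).
3. Under a quantitative version with a common ε, approximate equilibrium is reached in polynomial time, up to a factor independent of ε and of the number of actions (Theorem 4).
4. If the player compares the number of switches per doubling of time, she can have vanishing regret. Play is then close to exact equilibrium in all but a vanishing fraction of periods (Theorem 5).

To our knowledge, no individual performance guarantee was known to imply Nash convergence in all finite games. The closest results in game theory restrict either the opponents or the game. Conitzer and Sandholm [3] combine best replies to stationary opponents with convergence when everybody uses their algorithm and the same precomputed equilibrium. Dinh et al. [6] show that an informed player can bring certain no-regret learners to equilibrium in zero-sum games.

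Several of our ingredients are borrowed. Searching through all programs goes back to Levin [21]. Goldreich, Juba and Sudan [12] use such a search to reach a verifiable goal with any helpful partner, and Leshno and Sudan [20] study two parties who search for each other in a coordination game. Comparing oneself with what another strategy would have achieved against reacting opponents follows [2] and [4]. Limits on switching are standard in online learning [1], and recovery from every state is Dijkstra's self-stabilization [5].

The new issue is self-reference. Every player is searching, and none is assumed to be a helpful partner. The guarantee must be weak enough to be attainable against opponents who are at least as sophisticated as oneself, and strong enough to make the other players' benchmarks succeed. Nachbar [22] showed that a similar circle cannot be closed for prediction and optimization over rich classes of strategies. It can be closed for settling.

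Our results do not contradict Sadzik's theorems. His main examples are finite automata that eventually stop responding to play, so that a misunderstanding is permanent. Our strategies always respond. We make no claim that they are Bayesian best replies, and our constants are very large.

Section 2 gives the definitions. Section 3 treats almost sure convergence and its speed, and Section 4 treats convergence most of the time. Proofs are in Section 5.

## 2 Framework

There are $n\ge2$ players. Player $i$ has a finite action set $A_i=\{1,2,\dots,|A_i|\}$ with at least two elements, and a payoff function $g_i:A\to[0,1]$, where $A=\prod_iA_i$. For a profile $x$ of mixed actions, $x(a)$ is the probability of $a\in A$, and
$$\operatorname{gap}_i(x)=\max_{b\in A_i}g_i(b,x_{-i})-g_i(x),\qquad \operatorname{gap}(x)=\max_i\operatorname{gap}_i(x).$$
The profile is an *ε-Nash equilibrium* if $\operatorname{gap}(x)\le\varepsilon$. We use this standard notion, rather than the supported equilibria of [23]. The game is repeated, and after period $t$ everybody knows the history $h_t=(a_1,\dots,a_t)$.

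**Definition 1** A *learning strategy* $\sigma_i$ consists of a countable state space, an initial distribution on it, a play function $\pi_i$ and a transition function $\phi_i$. In period $t$ the player is in a private state $\omega_{i,t}$ and uses the mixed action $x_{i,t}=\pi_i(\omega_{i,t},h_{t-1})$. Her next state is drawn from $\phi_i(\omega_{i,t},h_t)$. Different players randomize independently. The strategy is *uncoupled* if it depends on the game only through the action sets and $g_i$.

A *run* of $\sigma_i$ is an arbitrary sequence of action profiles, together with a sequence of states that is possible given those profiles. The player's own actions in a run need not be the ones she would choose. A *position* at date $t$ is an arbitrary history $h_t$, together with period $t$ states that can occur with it in runs of the players' strategies.

A *program* is a finite deterministic algorithm, with exact arithmetic, square roots and comparisons, that always halts and maps the action sets, $g_i$ and $h_{t-1}$ to a mixed action. It is a learning strategy with one state. We use only two facts about programs: there are countably many, and they include the procedures of Section 5.3.

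The regret of player $i$ over the interval $(t,s]$ is
$$R_i(t,s)=\max_{b\in A_i}\sum_{\tau=t+1}^{s}\big[g_i(b,a_{-i,\tau})-g_i(x_{i,\tau},a_{-i,\tau})\big],$$
and $R_i^*(s)=\max_{0\le t<s}R_i(t,s)$.

**Definition 2** A strategy has *regret level* $\varepsilon$ if there is $s_0$ such that $R_i^*(s)\le\varepsilon s$ for all $s\ge s_0$ on all runs. It has *no regret* if it has every positive regret level.

This is an interval form of Hannan's condition [13], [17]. Online gradient ascent [24] has no regret in this sense.

Player $i$ *switches* in period $t$ if $x_{i,t}\ne x_{i,t-1}$.

**Definition 3** For a profile $\sigma$, let $V_i(\sigma)$ be the supremum, over all dates $t$ and all positions at date $t$, of the expected number of switches of player $i$ after $t$. Player $i$ *settles* in $\sigma$ if $V_i(\sigma)<\infty$.

**Definition 4** A strategy $\sigma_i$ is *lazy* if there is $\eta>0$ such that, for every profile $\sigma_{-i}$ of learning strategies and every program $L$ with regret level $\eta$,
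$$V_i(L,\sigma_{-i})<\infty\quad\Longrightarrow\quad V_i(\sigma_i,\sigma_{-i})<\infty .$$

The opponents in Definition 4 are arbitrary, and they need not be computable. Their payoffs play no role, and nothing is required of their behavior.

It would not be enough to ask a player to settle whenever her opponents do.

**Example 1 (Pure replies)** Consider a player who rests on a pure action, tests its regret, and replaces it by a pure best reply to recent play when the test fails. This can be implemented with any positive regret level, and so that she settles whenever her opponent does. Yet two such players in matching pennies never both stop switching. Details are in Section 5.5.

## 3 Strong Convergence

### 3.1 Lazy Strategies

**Theorem 1** *For every $\varepsilon>0$, every player has an uncoupled lazy strategy with regret level $\varepsilon$.*

**Theorem 2** *In any finite game, let each player $i$ use any lazy strategy with regret level $\varepsilon_i$. Then every player settles. With probability one there are a date and a profile $x^*$ such that $x_t=x^*$ from that date on, and $\operatorname{gap}_i(x^*)\le\varepsilon_i$ for every $i$.*

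Theorem 2 applies to all strategies that satisfy Definitions 2 and 4, however they are built. It also holds if the players label actions or players differently, since a program can contain the translation.

For Theorem 1, the player draws a program at random and abandons it with probability one half each time it asks her to switch. She therefore never needs to know how long success should take, and she recovers equally well from every position.

For Theorem 2 we construct a convention whose followers settle whenever the other players do, and we replace the followers by the lazy players. Each lazy player settles because the follower she replaces would have settled. The remaining followers then settle because the lazy players do. At the end nobody follows the convention, and nobody needs to know what it was.

Sadzik measures coordination by the number of strategies that a player needs in order to converge with every member of a class. For the following class that number is one, whatever codes and tests its members use.

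**Corollary 1** *Let $n=2$, and let $\sigma_1$ have regret level $\varepsilon$ and be lazy with parameter $\eta$. Then $\sigma_1$ converges almost surely to an ε-Nash equilibrium with every $\sigma_2$ of regret level $\varepsilon$ such that*

*i) some program of regret level $\eta$ settles against $\sigma_2$;*

*ii) $\sigma_2$ settles in every profile in which its opponent settles.*

One might ask a player to stop switching whenever some program stops switching from every position, with no uniform bound. This is impossible, and the obstacle resembles the mismatch of tests in Theorem 4 of [23].

**Theorem 3** *Let $n=2$, $A_1=A_2=\{1,2\}$, $g_1(a)=\mathbf 1\{a_1=a_2\}$ and $g_2\equiv0$. For every $\sigma_1$ with a regret level below $1/2$ there is $\sigma_2$ such that*

*i) for every $\eta>0$, some program with regret level $\eta$ makes a finite expected number of switches against $\sigma_2$ from each position;*

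*ii) $\sigma_1$ switches infinitely often against $\sigma_2$ with probability at least $1/4$.*

### 3.2 Speed of Convergence

Players who have agreed on a code can announce their payoffs through their actions, and so reach an ε-Nash equilibrium in a number of periods polynomial in $|A|$ and $1/\varepsilon$ (compare Hart and Mansour [14]). An individual guarantee preserves a polynomial bound.

In this subsection $1/\varepsilon$ is an integer, common to the players, which programs receive as an additional input. An *epoch* is an interval $(2^j,2^{j+1}]$. Let $E_i^T(\sigma)$ be the supremum, over positions at dates $t\ge T$, of the expected number of epochs in which player $i$ switches after $t$.

**Definition 5** A family of strategies of player $i$, one for each choice of action sets, $g_i$ and $\varepsilon$, is *uniformly lazy* if there are a polynomial $p_i$ and a finite-valued function $\Phi_i$ such that each member $\sigma_i$ satisfies the following, with $P=p_i(|A|/\varepsilon)$.

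a) $R_i^*(s)\le\varepsilon s$ for all $s\ge P$ on all runs.

b) Let $T\ge P$, and let the program $L$ have $R_i^*(s)\le s/P$ for all $s\ge T$ on all runs. Then for all $\sigma_{-i}$ and $K$,
$$E_i^T(L,\sigma_{-i})\le K\quad\Longrightarrow\quad E_i^T(\sigma_i,\sigma_{-i})\le\Phi_i(L,K).$$

**Theorem 4** *i) Every player has an uncoupled uniformly lazy family.*

*ii) Fix $n$, and let each player use any uniformly lazy family. There are a polynomial $q$ and a constant $C$ such that, in every $n$-player game and for every $\varepsilon$, the following holds. Among the epochs that begin after date $q(|A|/\varepsilon)$, the expected number that are not spent entirely at one $3\varepsilon$-Nash equilibrium is at most $C$.*

By Markov's inequality, with probability at least $1-\beta$ a whole epoch of equilibrium play is completed by date $2^{C/\beta+3}q(|A|/\varepsilon)$. The factor in front depends on $n$, on $\beta$ and on the players' families. It does not grow with the approximation level or with the number of actions. The bound concerns periods of play, not computation.

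## 4 Convergence Most of the Time

To approach exact equilibrium, players must in general keep refining their mixed actions. We therefore compare rates of switching.

**Definition 6** Let $W_i(\sigma)$ be the supremum, over all dates $t$ and all positions at date $t$, of the expected number of switches of player $i$ in $(t,2t]$. Player $i$ *slows down* if $W_i(\sigma)<\infty$. A strategy is *lazy in rate* if it slows down against every $\sigma_{-i}$ against which some program slows down whose regret satisfies $R_i^*(s)=O(s^\alpha)$, uniformly over runs, for some $\alpha<1$.

This guarantee has no tolerance parameter.

**Theorem 5** *i) Every player has an uncoupled strategy that is lazy in rate and has $R_i^*(s)=O(s/\sqrt{\log s})$ uniformly over runs.*

*ii) In any finite game, let each player use any no-regret strategy that is lazy in rate. Then*
$$\frac1T\sum_{t\le T}\operatorname{gap}(x_t)\longrightarrow0$$
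*in expectation. The convergence is almost sure if every player has $R_i^*(s)=o(s/\log\log s)$ uniformly over runs, as in part i).*

The conclusion concerns the mixed actions of individual periods, not their time averages. By compactness, for every $\varepsilon>0$ the fraction of periods in which $x_t$ is farther than $\varepsilon$ from the set of Nash equilibria tends to zero, in the same sense. Play may move between equilibria.

## 5 Appendix

### 5.1 A Regret Guard

Divide time into *rounds* $(t_{r-1},t_r]$, where $t_0=0$ and the lengths $B_r=t_r-t_{r-1}$ are nondecreasing. Fix thresholds $\theta_r\ge0$.

A player is *guarded* if she behaves as follows. In round $r$ she plays in any way until she *retreats*, and then she plays $y_r$ for the rest of the round. She may retreat at any moment. She must retreat as soon as her regret over some interval of the current round exceeds $\theta_r$, and this counts as a retreat even if the round has just ended.

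The mixed actions $y_r$ are computed by gradient ascent [24]. Let $y_1$ be uniform. Let $G_r(b)$ be the sum of $g_i(b,a_{-i,t})$ over the periods of round $r$ that follow the retreat. Then $y_{r+1}$ is the Euclidean projection of $y_r+\gamma_rG_r$ on $\Delta(A_i)$, where $\gamma_r=(|A|B_rt_r)^{-1/2}$.

**Lemma 1** *On every run of a guarded player, and for every $s$ in round $r$,*
$$R_i^*(s)\le\sum_{k\le r}(\theta_k+1)+2B_r+2\sqrt{|A|B_rt_r}.$$

**Proof.** Fix an interval ending at $s$ and a pure action $b$. At most two rounds meet the interval without being contained in it, and they contribute at most $2B_r$. In every other round $k$ of the interval, the periods before the retreat contribute at most $\theta_k+1$.

The remaining periods of round $k$ contribute $\langle G_k,b-y_k\rangle$. Since projection does not increase distances,
$$\langle G_k,b-y_k\rangle\le\frac{\|y_k-b\|^2-\|y_{k+1}-b\|^2}{2\gamma_k}+\frac{\gamma_k\|G_k\|^2}{2}.$$
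The $\gamma_k$ are nonincreasing and the squared diameter of the simplex is 2. Hence, over consecutive rounds up to $r$, the first terms add up to at most $1/\gamma_r=\sqrt{|A|B_rt_r}$. Since $\|G_k\|^2\le|A|B_k^2$ and $\sum_{k\le r}B_k/\sqrt{t_k}\le2\sqrt{t_r}$, the second terms obey the same bound. ■

### 5.2 Theorems 1, 4 i) and 5 i)

Choose probabilities $w(L)>0$ on all programs, and a function $\delta(t)\in(0,1]$ such that $t\delta(t)$ is nondecreasing. The player is guarded with
$$\delta_r=\delta(t_{r-1}),\qquad B_r=1+\lfloor\delta_rt_{r-1}\rfloor,\qquad\theta_r=\delta_rB_r .$$
For $s$ in round $r$ we have $t_r\le2s$. Also $t_r\le B_r/\delta_r+B_r$, and so
$$\theta_r\ge\delta_r^2t_r/2.\tag{1}$$

Her play is a sequence of *attempts*. An attempt begins at the start of a round, when she draws a program from $w$. She applies the program to the actual history. Each time its recommendation differs from the one in the previous period of the attempt, she first tosses a fair coin. On heads she follows the recommendation, and on tails she retreats. The attempt continues from round to round until she retreats, because of a toss or because of the guard. A new attempt begins with the next round.

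This strategy is uncoupled. Its state can be taken to be the finite list of past draws and tosses.

**Proof.** (Theorem 1) Assume $\varepsilon\le1$, and take the constant function $\delta=\varepsilon^2/(256|A|)$. There are $O(\delta^{-1}\log s)$ rounds up to date $s$. For $s\ge1/\delta$, Lemma 1 gives
$$R_i^*(s)\le\big(4\delta+4\sqrt{|A|\delta}\,\big)s+O(\delta^{-1}\log s).$$
This is at most $\varepsilon s$ once $s$ exceeds a fixed polynomial in $|A|/\varepsilon$.

Put $\eta=\delta^2/2$. Let $L$ have regret level $\eta$, with the date $s_0$ of Definition 2, and suppose $K=V_i(L,\sigma_{-i})<\infty$.

Consider an attempt that begins at a date $t\ge s_0$ and draws $L$. The history and the opponents' states at $t$ form a position of $(L,\sigma_{-i})$. Until a retreat, play can be coupled with the play of that profile from that position. By (1), the guard never forces a retreat. If $S$ is the number of switches of $L$ in the coupled play, the attempt lasts forever with probability at least
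$$\mathbb E\,2^{-S}\ge2^{-K},$$
by Jensen's inequality.

Thus every attempt that begins after $s_0$ is the last one with conditional probability at least $w(L)2^{-K}$. From any position, the expected number of attempts, including the one in progress, is at most $s_0+1+2^K/w(L)$.

An attempt contains at most one switch at its start, one at its retreat, and one for each toss that comes up heads. Whatever the program is, the conditional expected number of heads is at most one. Therefore
$$V_i(\sigma_i,\sigma_{-i})\le3\big(s_0+1+2^K/w(L)\big).\qquad■$$

**Proof.** (Theorem 4 i) Use the same $\delta$, but within an attempt toss the coin only at the first change of recommendation in each epoch. The regret bound is unchanged. Choose $p_i$ so that a) holds and $P\ge2/\delta^2$.

For $L$ and $T$ as in b), an attempt that begins at a date $t\ge T$ and draws $L$ lasts forever with probability at least $2^{-K}$. The switches of an attempt lie in the epoch of its start, the epoch of its retreat, and the epochs of its heads. For the attempt in progress, the current epoch takes the place of the first of these. Hence b) holds with $\Phi_i(L,K)=3(1+2^K/w(L))$. ■

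**Proof.** (Theorem 5 i) Take $\delta(t)=1/\log(t+3)$, and toss at every change of recommendation. There are $O(\log^2s)$ rounds up to date $s$, and their thresholds add up to $O(s/\log s)$. Lemma 1 gives $R_i^*(s)=O(s/\sqrt{\log s})$.

Let $L$ have regret $O(s^\alpha)$ with $\alpha<1$, and suppose $K=W_i(L,\sigma_{-i})<\infty$. By (1) there is a date $s_0$ after which the guard never interrupts $L$.

Start from a position at a date $t\ge s_0$. An attempt that begins at $t'\in[t,2t)$ draws $L$ and lasts until $2t'\ge2t$ with conditional probability at least $w(L)2^{-K}$. As above, the expected number of switches in $(t,2t]$ is at most $3(1+2^K/w(L))$. For $t<s_0$ the number is at most $s_0$. ■

### 5.3 A Convention That Tolerates Outsiders

We define profiles of programs $\mathcal C^m$, for integers $m\ge1$, and $\mathcal C^\infty$. In all of them round $r$ has length $r$. Its *precision* $m_r$ equals $m$ in $\mathcal C^m$. In $\mathcal C^\infty$ it is the largest power of two not exceeding $r^{1/4}$. A follower is guarded with $\theta_r=5r/m_r$, and retreats only when she must. She keeps a *resting action*, which is initially uniform.

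Put $\ell_r=\lceil r^{1/4}\rceil$. The *signal* is action 1 for $\ell_r$ periods followed by action 2 for $\ell_r$ periods. Call round $r$ *long* if
$$4\ell_r+m_r|A|\le r/(2m_r).\tag{2}$$
All but finitely many rounds are long. In the other rounds a follower plays her resting action, subject to the guard. In a long round she proceeds as follows, again subject to the guard.

1. *Call.* In the first $2\ell_r$ periods she plays the signal if she retreated in round $r-1$, and her resting action otherwise. If nobody's realized actions form the signal, she plays her resting action for the rest of the round. Otherwise there is a *meeting*, which consists of steps 2–4.
2. *Roll call.* In the next $2\ell_r$ periods she plays the signal. Let $Q$ be the set of players whose realized actions in these periods form the signal.
3. *Reports.* For each $a\in A$ there is a block of $m_r$ periods. In it she plays action 1 for $\lfloor m_rg_i(a)\rfloor$ periods and action 2 afterwards.
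4. *Agreement.* Form a game among the members of $Q$. A member's payoff at $a$ is the frequency of her action 1 in the block for $a$. Each nonmember is fixed at her empirical frequencies from round $r-1$. Take the lexicographically first $1/m_r$-Nash equilibrium of this game whose probabilities are multiples of $1/(2m_rn|A|)$. One exists, by rounding an exact equilibrium. If $i\in Q$, her component becomes her resting action. She plays her resting action for the rest of the round.

These instructions define a mixed action after every history, since the follower can recompute her prescribed mixed actions and retreats from it. By (2), the guard cannot interrupt steps 1–3. A follower switches at most $2|A|+6$ times in a round.

**Lemma 2** *There is an absolute constant $c$ such that the following holds.*

*i) The programs of $\mathcal C^m$ have $R_i^*(s)\le11s/m$ for $s\ge(m|A|)^c$. The programs of $\mathcal C^\infty$ have $R_i^*(s)=O(s^{7/8})$.*

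*ii) Let the players in a set $F$ follow one of these conventions, and let the others, the outsiders, use arbitrary strategies.*

- *a) Under $\mathcal C^m$, if all outsiders settle then all followers settle.*
- *b) Under $\mathcal C^\infty$, if all outsiders slow down then all followers slow down.*
- *c) Under $\mathcal C^m$, for $T\ge(m|A|)^c$ and $i\in F$, we have $E_i^T\le18+7\sum_{j\notin F}E_j^T$.*

**Proof.** For $s$ in round $r$ we have $t_r\le2s$ and $r\le2\sqrt s$. The thresholds up to round $r$ add up to at most $10s/m$ under $\mathcal C^m$, and to $O(r^{7/4})$ under $\mathcal C^\infty$. The other terms in Lemma 1 are $O(\sqrt{|A|}\,s^{3/4})$. This proves i).

For ii), fix a starting position. Suppose that rounds $r-1$ and $r$ both lie after it. Call round $r$ *typical* if the following two conditions hold.

- (T1) For every interval $I$ within rounds $r-1$ and $r$, and every $a\in A$,
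$$\Big|\sum_{t\in I}\big(\mathbf 1\{a_t=a\}-x_t(a)\big)\Big|\le\frac{r}{2m_rn|A|}.$$
- (T2) In neither of the first two blocks of $2\ell_r$ periods of round $r$ does a player produce the signal while using one mixed action throughout the block.

A fixed mixed action produces the signal with probability at most $4^{-\ell_r}$. By the Azuma–Hoeffding inequality, round $r$ is atypical with probability at most
$$8r^2|A|\exp\!\Big(-\frac{r}{(2m_rn|A|)^2}\Big)+2n\,4^{-\ell_r}.\tag{3}$$
This bound does not depend on the position, and it is summable under each convention. Under $\mathcal C^m$ we use $n\le|A|$ and choose $c$ large. Then all rounds that end at or after date $(m|A|)^c$ are long, and the sum of (3) over them is at most 1.

Call round $r$ *clean* if it is long and typical, $m_r=m_{r-1}$, and no outsider switches in rounds $r-1$ and $r$. The round that contains the starting date and the next round are not clean.

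**Claim.** *In a stretch of consecutive clean rounds there are at most two rounds in which some follower switches.*

(Proof of the Claim) The precision has one value $m$ in the stretch. The outsiders use one profile $z$ in the stretch and in the round before it.

Suppose that the stretch contains a meeting, and consider the first one. All followers answer the roll call, and by (T2) no outsider does. So $Q=F$, and the reported payoffs are the true ones rounded down by less than $1/m$. By (T1), each outsider's empirical frequencies are within $1/(mn)$ of her mixed action in the $\ell^1$ norm. Their product is therefore within $1/m$ of the product distribution $z$. Hence the agreed profile $x_F$ satisfies
$$\operatorname{gap}_i(x_F,z)\le3/m\qquad\text{for all }i\in F.$$

Up to the first retreat by any follower, the regret of a follower over an interval of this round $r$ is the sum of three terms at most:

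- $r/(2m)$ from steps 1–3;
- $3r/m$ from the gap;
- $r/(2m)$ from sampling, by (T1).

The total is below $\theta_r$, so no follower retreats. In the next round of the stretch no follower calls, and by (T2) there is no meeting. The same estimate excludes a retreat. By induction, no follower switches in any later round of the stretch.

A retreat produces a meeting in the next round of the stretch. Before the first meeting, therefore, a retreat can occur only in the round that immediately precedes it. If the stretch has no meeting, a retreat can occur only in its last round.

Finally, consider a clean round with neither a meeting nor a retreat. No follower retreated in the previous round, since she would have called. So each follower ended that round at her resting action, and she keeps it. This proves the Claim.

If $D$ rounds are not clean, there are at most $D+1$ maximal clean stretches. Each follower then switches at most $(2|A|+6)(3D+2)$ times.

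For a), each switch of an outsider spoils at most two rounds. Every other round that is not clean is one of the first two, or is not long, or is atypical. So $\mathbb E D$ is bounded uniformly over positions.

For b), apply the same count to the rounds that meet $(t,2t]$, and treat the last of them as not clean. The precision changes a bounded number of times in this window. So $\mathbb ED$ is again bounded uniformly.

For c), mark the following groups of consecutive rounds:

- the first two rounds;
- each atypical round;
- for each epoch in which an outsider switches, the rounds that meet it and the round that follows them.

Unmarked rounds are clean. Each group meets at most three epochs, and each round meets at most two. If there are $D'$ groups, the Claim shows that a follower switches in at most $3D'+4(D'+1)$ epochs. Since $\mathbb ED'\le2+\sum_{j\notin F}E_j^T$, part c) follows. ■

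### 5.4 Theorems 2, 4 ii) and 5 ii)

Fix the players' strategies $\sigma_i$ and a convention. For a set $S$ of players, let $\sigma^S$ be the profile in which the members of $S$ use their own strategies and the others follow the convention.

**Proof.** (Theorem 2) Let $\eta_i$ be the parameter of player $i$ in Definition 4. Use $\mathcal C^m$ with $11/m\le\min_i\eta_i$. By Lemma 2 i), the program of player $i$ in $\mathcal C^m$ has regret level $\eta_i$.

We show by induction on $|S|$ that all players settle in $\sigma^S$. For $S=\emptyset$ this is Lemma 2 ii) a) with no outsiders.

Let $S\ne\emptyset$ and take any $i\in S$. She faces the same opponents in $\sigma^S$ and in $\sigma^{S\setminus\{i\}}$. In the second profile she uses a program of regret level $\eta_i$, and she settles by the induction hypothesis. Since $\sigma_i$ is lazy, she settles in $\sigma^S$. This holds for every $i\in S$, so all outsiders settle in $\sigma^S$. By Lemma 2 ii) a), the followers settle too.

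Now let $S$ be the set of all players. Almost surely there are finitely many switches, so $x_t$ is eventually equal to some $x^*$. By the strong law for bounded martingale differences, the frequency of each $a\in A$ converges to $x^*(a)$. Hence $R_i(0,s)/s\to\operatorname{gap}_i(x^*)$, and this limit is at most $\varepsilon_i$. ■

In Corollary 1, player 1 settles by i) and laziness, and player 2 settles by ii). The last paragraph of the proof then applies.

**Proof.** (Theorem 4 ii) Choose an integer $d$ such that $m=(|A|/\varepsilon)^d$ is at least $11\max_ip_i(|A|/\varepsilon)$ for all games and all $\varepsilon$. For each $i$ a single program $L_i$, independent of the game and of $\varepsilon$, computes this $m$ and follows $\mathcal C^m$. Put $T=(m|A|)^c$. By Lemma 2 i), $L_i$ meets the regret requirement of Definition 5 b).

Define
$$K_0=18,\qquad K_{k+1}=18+7n\max_i\Phi_i(L_i,K_k).$$
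The same induction, with Definition 5 b) and Lemma 2 ii) c), gives $E_i^T(\sigma^S)\le K_{|S|}$ for all $i$ and $S$. So in actual play the expected number of epochs after $T$ in which somebody switches is at most $nK_n$.

Consider an epoch $(u,2u]$ with $u\ge T$. Except with probability $2|A|\exp(-2\varepsilon^2u/|A|^2)$, the count of each $a\in A$ in it is within $\varepsilon u/|A|$ of $\sum_tx_t(a)$. If this holds and play stays at one profile $x$ throughout the epoch, then
$$u\operatorname{gap}_i(x)\le R_i^*(2u)+\varepsilon u\le3\varepsilon u .$$
Choose the polynomial $q$ so that $q(|A|/\varepsilon)\ge T$ and the exceptional probabilities of later epochs add up to at most 1. The result holds with $C=nK_n+1$. ■

**Proof.** (Theorem 5 ii) Use $\mathcal C^\infty$, whose programs have regret $O(s^{7/8})$. The same induction, with Definition 6 and Lemma 2 ii) b), shows that $K=\sum_iW_i(\sigma)$ is finite.

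Let $\rho(s)=o(s)$ be a nondecreasing bound on all the $R_i^*(s)$. Let $Z_T$ be the total number of switches in $(T,2T]$, so that $\mathbb EZ_T\le K$. The switches cut this window into at most $Z_T+1$ intervals on which $x_t$ is constant.

Except with probability $2|A|T^{-2}$, the count of every $a\in A$ on every subinterval of the window is within $\sqrt{2T\log T}$ of $\sum_tx_t(a)$. In that case, on each interval of constant play, the length times the gap is at most $\rho(2T)+|A|\sqrt{2T\log T}$. Therefore
$$\frac1T\sum_{T<t\le2T}\operatorname{gap}(x_t)\le(Z_T+1)\,\frac{\rho(2T)+|A|\sqrt{2T\log T}}{T}.\tag{4}$$
The expectation of the left side tends to zero. Summing over epochs gives convergence in expectation.

For almost sure convergence, note that from any stopping time in $[T,2T]$, more than $2K$ further switches occur by date $2T$ with conditional probability at most $1/2$. At most $n$ switches occur in one period. Hence
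$$\Pr\big(Z_T>k(2K+n)\big)\le2^{-k}.$$
By the Borel–Cantelli lemma, almost surely $Z_{2^j}=O(\log j)$, and (4) holds at $T=2^j$ for all large $j$. If $\rho(s)=o(s/\log\log s)$, the right side of (4) tends to zero along these dates. Summing over epochs completes the proof. ■

### 5.5 Theorem 3 and Example 1

**Proof.** (Theorem 3) Let $b_t=1$ if $(2k-1)!<t\le(2k)!$ for some $k\ge1$, and let $b_t=2$ otherwise. The frequency of action 1 in this sequence has both 0 and 1 as limit points. Against it, a player who stops switching has $\limsup R_1(0,s)/s\ge1/2$. So $\sigma_1$ switches infinitely often against $(b_t)$.

Let $\xi_j$ be the action that $\sigma_1$ takes in period $2^j$ against $(b_t)$. For some $e\in\{1,2\}$, the event $H$ that $\xi_j\ne e$ infinitely often has probability at least $1/2$. For every $j\ge1$ choose $f(j)\ge j$ such that
$$\Pr\big(H\text{ and }\xi_j=\dots=\xi_{f(j)}=e\big)\le2^{-j-2}.$$

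Define $\sigma_2$ as follows. She plays action 1 if her past actions have ever differed from $(b_t)$, or if for some $j$ player 1 has played $e$ in all the periods $2^j,2^{j+1},\dots,2^{f(j)}$. Otherwise she plays $b_t$. Against $\sigma_1$ she follows $(b_t)$ forever with probability at least $1/2-1/4$. This proves ii).

For i), take $m\ge12/\eta$. Let $L$ follow $\mathcal C^m$, except that it plays $e$ in the periods $2^j$ as long as the actions of player 2 have agreed with $(b_t)$. The exceptions add $O(\log s)$ to the regret, so $L$ has regret level $\eta$.

From any position, player 2 departs from $(b_t)$ by a date determined by that position. Afterwards she always plays action 1, and $L$ coincides with $\mathcal C^m$. By Lemma 2 ii) a), applied to a constant outsider, the expected number of further switches is finite. ■

**Example 1.** The player is guarded with $B_r=r$ and $\theta_r=5r/m$, where $m>11$, and retreats only when she must. She begins every round with a pure resting action. After a round in which she retreats, she replaces it by a pure best reply to the opponent's frequencies in that round. As in Lemma 2 i), her regret level is $11/m$.

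In a clean stretch, the action chosen after a retreat is a $1/m$-best reply by (T1), and no further retreat occurs. The count in Lemma 2 shows that she settles whenever her opponent does.

If two such players both stopped switching in matching pennies, with payoffs 0 and 1, they would stay at a pure profile. The average regret of one of them would tend to 1, a contradiction.
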